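# Last-iterate Convergence Beyond Loss-neutrality: Gradient Ascent Selects an Exact Equilibrium Under Loss Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated price competition under multinomial logit demand, where consumers judge each price against a memory-based reference price. Guo, Ying, Lavaei, and Shen (2025) proved that online projected gradient ascent (OPGA) converges to the stationary Nash equilibrium (SNE) when consumers are loss-neutral. For loss-averse consumers they changed the algorithm and obtained an $\epsilon$-approximate SNE in $\mathcal O(1/\epsilon^2)$ periods. We remove loss-neutrality from their convergence theorem. Unmodified OPGA converges to a single, exact SNE for every degree of loss aversion, even with uncoordinated diminishing step-sizes. Although the SNEs form a continuum, only finitely many interior ones can be limits. With suitable step-sizes, the squared distance to the limit is eventually $\mathcal O(1/t^2)$ and the dynamic regret is $\mathcal O(\log T)$. Both orders are attained.

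## 1 Introduction

Loss-averse consumers react more strongly to a surcharge than to an equal discount. Each firm's revenue then has a kink at the reference price, and every stationary equilibrium sits on that kink. The derivative that a firm observes need not become small near equilibrium. The kink also moves, because the reference price follows past prices.

Guo et al. (2025) treat the smooth and kinked cases with different algorithms. Under loss-neutrality, they show that OPGA converges globally, with squared distance $\widetilde{\mathcal O}(1/t^2)$ (their Theorems 1 and 2). Under loss aversion, they introduce conservative OPGA (C-OPGA). It requires the derivative formulas for both sides of the kink, pauses according to a threshold $\epsilon$, and is shown to reach an $\mathcal O(\epsilon)$-SNE in $\mathcal O(1/\epsilon^2)$ periods (their Theorems 4 and 5).

We show that the original algorithm suffices in both cases. Our contributions are the following.

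1. *Exact convergence.* OPGA converges to one exact SNE in every market whose products are loss-averse or loss-neutral. This range is maximal: with non-binding price bounds, a gain-seeking product rules out an SNE (Guo et al. 2025, Proposition 1).
2. *Equilibrium selection.* At an interior limit, each firm prices as if consumers were loss-neutral, with sensitivity equal to the gain sensitivity, the loss sensitivity, or exactly their average. These candidates do not depend on the memory parameter or the step-sizes.
3. *Sharp rates.* The distance to the limit is eventually at most a constant times the step-size, and this order is attained.
4. *Complexity.* With a constant step-size of order $\epsilon$, all but $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ periods are $\epsilon$-SNEs, uniformly over initial states.

Section 2 reviews related work, Section 3 gives the model, and Sections 4 and 5 state the results. Appendix A explains the difficulty, and Appendix B fixes notation. Appendices C–G prove the theorems from the supporting lemmas of Appendix H. Appendix I lists the constants.

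## 2 Related Literature

**Learning with reference effects.** Golrezaei et al. (2020) analyze mirror descent in a duopoly with linear demand. Guo et al. (2023) introduce OPGA for a loss-neutral logit duopoly. The closest work is Guo et al. (2025), from which we take the model, the algorithm, and the description of the SNE set.

**Nonsmooth dynamics.** Small-step subgradient methods are often studied through differential inclusions (Benaïm et al. 2005). Bolte et al. (2020) study their oscillations, and Ríos-Zertuche (2020) shows that the iterates can fail to converge. With its coefficients frozen, our gap between price and reference price is a leaky sigma-delta modulator (Feely and Chua 1991), or contracted rotation (Laurent and Nogueira 2018). We need estimates that survive varying coefficients, and we prove them directly.

**Strategic complements.** Comparing a learning path with its coordinatewise extremes, and closing the gap by diagonal dominance, goes back to Milgrom and Roberts (1990). Our Lemma 7 is a quantitative use of that idea.

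## 3 Problem Formulation

### 3.1 Demand and algorithm

Firms $i\in N=\{1,\dots,n\}$, with $n\ge2$, have prices $p_i$ and reference prices $r_i$ in $\mathcal P=[\underline p,\overline p]\subset(0,\infty)$. Utilities, market shares, and revenues are

$$u_i=a_i-b_ip_i+c_i^+(r_i-p_i)_+-c_i^-(p_i-r_i)_+,\qquad d_i(\mathbf p,\mathbf r)=\frac{e^{u_i}}{1+\sum_je^{u_j}},\qquad \Pi_i=p_id_i .$$

We assume $b_i>0$ and $0\le c_i^+\le c_i^-$. Firm $i$ is *loss-neutral* if $c_i^+=c_i^-$ and *loss-averse* otherwise. Write

$$\beta_i^\pm=b_i+c_i^\pm,\qquad \beta_i^\circ=\tfrac12(\beta_i^++\beta_i^-),\qquad \mathcal B_i=\{\beta_i^+,\beta_i^\circ,\beta_i^-\}.$$

For a memory parameter $\alpha\in[0,1)$ and any initial state in $\mathcal P^{2n}$, OPGA generates

$$p_i^{t+1}=\mathrm{Proj}_{\mathcal P}\big(p_i^t+\eta_i^tD_i^t\big),\qquad r_i^{t+1}=\alpha r_i^t+(1-\alpha)p_i^t, \tag{1}$$

where $D_i^t$ is the derivative of log-revenue:

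$$D_i^t=\frac1{p_i^t}-\beta_i^t\big(1-d_i(\mathbf p^t,\mathbf r^t)\big). \tag{2}$$

Here $\beta_i^t=\beta_i^+$ if $p_i^t<r_i^t$, and $\beta_i^t=\beta_i^-$ if $p_i^t>r_i^t$. At a tie, either value may be used. Step-sizes are always positive and non-increasing in $t$.

### 3.2 Stationary Nash equilibrium

A vector $\mathbf p\in\mathcal P^n$ is an *SNE* if each $p_i$ maximizes $\Pi_i((\cdot,\mathbf p_{-i}),\mathbf p)$ over $\mathcal P$. Put $d_i(\mathbf p)=d_i(\mathbf p,\mathbf p)$ and define the *break-even sensitivity*

$$m_i(\mathbf p)=\frac1{p_i\,(1-d_i(\mathbf p))}.$$

Log-revenue is concave in the firm's own price, because $u_i$ is concave in $p_i$ and $\log d_i$ is concave and increasing in $u_i$. At $\mathbf r=\mathbf p$, its left and right derivatives are $(1-d_i)(m_i-\beta_i^+)$ and $(1-d_i)(m_i-\beta_i^-)$. Hence $\mathbf p$ is an SNE if and only if, for all $i$,

$$m_i(\mathbf p)\le\beta_i^-\ \text{ unless }p_i=\overline p,\qquad m_i(\mathbf p)\ge\beta_i^+\ \text{ unless }p_i=\underline p. \tag{3}$$

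For the quantitative results, we let $\mathcal P$ contain the equilibrium bounds of Guo et al. (2025, Proposition 2).

**Assumption 1.** For all $i$, $\ \beta_i^-\underline p\le1$ and $\beta_i^+\overline p\ge1+e^{a_i-b_i\overline p}$.

We use one published fact. For every $\mathbf k\in\prod_i[\beta_i^+,\beta_i^-]$, the system $\mathbf m(\mathbf p)=\mathbf k$ has a unique positive solution, and under Assumption 1 it lies in the interior of $\mathcal P^n$ (Guo et al. 2025, Proposition 2 and Eq. (C.3) of the supplement). So, under Assumption 1,

$$\mathcal E=\{\mathbf p\in\mathcal P^n: m_i(\mathbf p)\in\mathcal B_i\ \text{for all } i\}$$

is a set of at most $3^n$ SNEs. It contains the *midpoint SNE* $\mathbf p^\circ$, defined by $m_i(\mathbf p^\circ)=\beta_i^\circ$ for all $i$.

We use the norm $\|\mathbf x\|=\max_ib_i|x_i|$, which is equivalent to the Euclidean norm. Unless stated otherwise, *constants* depend only on the market data $(n,\mathbf a,\mathbf b,\mathbf c^\pm,\alpha,\mathcal P)$. The positive constants $c$ and $C$ may change from line to line.

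## 4 Convergence Results

**Theorem 1 (Global Convergence and Selection).** *Suppose that $\eta_i^t\to0$ and $\sum_t\eta_i^t=\infty$ for each firm $i$. Then there is an SNE $\mathbf p^\star$ such that $\mathbf p^t\to\mathbf p^\star$ and $\mathbf r^t\to\mathbf p^\star$. Moreover, $m_i(\mathbf p^\star)\in\mathcal B_i$ whenever $\underline p<p_i^\star<\overline p$. Under Assumption 1, $\mathbf p^\star\in\mathcal E$.*

The step-size conditions are those of the loss-neutral theorem of Guo et al. (2025). No relation between different firms' step-sizes is needed.

**Theorem 2 (Convergence Rate).** *Under Assumption 1, there are constants $\mu,C>0$ with the following property. Suppose all firms use step-sizes $\eta^t\to0$ with $1/\eta^{t+1}-1/\eta^t\le\mu$ for all large $t$. Then*

$$\|\mathbf p^t-\mathbf p^\star\|+\|\mathbf r^t-\mathbf p^\star\|\le C\eta^t\qquad\text{for all sufficiently large }t .$$

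The choice $\eta^t=C_\eta/(t+t_1)$, with $C_\eta\ge1/\mu$ and $t_1\ge1$, gives squared distance $\mathcal O(1/t^2)$. The schedule $C_\eta\log(t+1)/(t+1)$, $t\geq 2$, of Guo et al. gives $\mathcal O((\log t/t)^2)$ for every $C_\eta>0$. Their loss-neutral order therefore persists under loss aversion.

The dynamic regret of firm $i$ is

$$\text{D-Regret}_i(T)=\sum_{t=1}^T\Big[\max_{p\in\mathcal P}\Pi_i((p,\mathbf p^t_{-i}),\mathbf r^t)-\Pi_i(\mathbf p^t,\mathbf r^t)\Big].$$

**Theorem 3 (Regret and Sharpness).** *Let Assumption 1 hold. Below, $C'$ may depend on the path but not on $T$.*

*(a) Under the conditions of Theorem 2, $\text{D-Regret}_i(T)\le C\sum_{t\le T}\eta^t+C'$ for all $i$.*

*(b) Under the conditions of Theorem 1, suppose a loss-averse firm $i$ has $m_i(\mathbf p^\star)=\beta_i^\circ$. Then $|p_i^{t+1}-p_i^t|\ge c\eta_i^t$ for all large $t$, and $\text{D-Regret}_i(T)\ge c\sum_{t\le T}\eta_i^t-C'$.*

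*(c) Suppose all firms use $\eta^t\to0$ with $1/\eta^{t+1}-1/\eta^t\le1$ for all $t$. If $\eta^0$, $\|\mathbf p^0-\mathbf p^\circ\|$, and $\|\mathbf r^0-\mathbf p^\circ\|$ are below a sufficiently small constant, then $\mathbf p^\star=\mathbf p^\circ$.*

Thus, in every market with a loss-averse firm, the orders $1/t^2$ and $\log T$ are attained from an open set of initial states when $\eta^t=C_\eta/(t+t_1)$ with $C_\eta$ and $t_1/C_\eta$ large.

**Theorem 4 (Complexity).** *Under Assumption 1, there are constants $\eta_0,C>0$ such that, if all firms use a constant step-size $\eta\le\eta_0$, then from every initial state*

$$\#\Big\{t\ge0:\ \min_{\mathbf p\in\mathcal E}\big(\|\mathbf p^t-\mathbf p\|+\|\mathbf r^t-\mathbf p\|\big)>C\eta\Big\}\le\frac C\eta\log\frac1\eta .$$

The residual by which Guo et al. define an $\epsilon$-SNE is Lipschitz and vanishes at SNEs. Taking $\eta=c\epsilon$ therefore leaves $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ periods that are not $\epsilon$-SNEs, against their bound of $\mathcal O(\epsilon^{-2})$ for C-OPGA.

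**Remark 1 (Scope).** Guo et al. give explicit constants and explicit starting times for their bounds, and we do not. The starting time in Theorem 2 may depend on the path. Theorem 4 is uniform, but it counts the exceptional periods without locating them. Our constants may grow exponentially in $n$, and they deteriorate as $\alpha\to1$ or as a nonzero gap $c_i^--c_i^+$ shrinks.

## 5 Extension to Inexact Gradients

**Theorem 5.** *Add an error $\xi_i^t$ to Eq. (2), and let the step-sizes be as in Theorem 1. Put $\bar\xi=\max_i\limsup_t|\xi_i^t|$. If $\bar\xi=0$, all conclusions of Theorem 1 hold. In general, under Assumption 1, some $\mathbf p\in\mathcal E$ satisfies*

$$\limsup_{t\to\infty}\big(\|\mathbf p^t-\mathbf p\|+\|\mathbf r^t-\mathbf p\|\big)\le C\bar\xi .$$

## Appendix A Discussion on Alternative Methods

The natural differential inclusion for Eq. (1) lets $\dot p_i$ be any number between the two one-sided derivatives. It does not even preserve the SNE set. Start from an interior SNE with $m_1=\beta_1^-$ and $m_2=\beta_2^\circ>\beta_2^+$. Let firm 1 follow its right derivative and all other firms their left derivatives. Initially $\dot p_1=0$, $\dot p_2>0$, and no price falls, so $m_1$ rises above $\beta_1^-$.

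We therefore need to know how often each side of the kink is visited. Let $\theta$ be the relative position of $m_i$ in $[\beta_i^+,\beta_i^-]$. With frozen coefficients, the rescaled gap $x\propto p_i-r_i$ obeys

$$x^{t+1}=\alpha x^t+\theta-\mathbf 1\{x^t>0\}.$$

For $0<\alpha<1$, the frequency of $\{x^t>0\}$ is a devil's staircase in $\theta$ (Feely and Chua 1991). We avoid computing it. An inequality for fractional parts (Lemma 3) shows that the price drifts down when $0<\theta<1/2$ and up when $1/2<\theta<1$, for every $\alpha$. This is why the average sensitivity appears.

## Appendix B Notation for the Proofs

Set $\zeta=(1-\alpha)^2/2$. Fix an integer $J\ge1$ with $\alpha^J\le\zeta$, and put $A=3(J+1)/\zeta$. We use the convention $0^0=1$.

From now on, $D_i^t$ includes the error $\xi_i^t$, which is zero except in Theorem 5. Let $M_D\ge1$ be a constant that bounds $|D_i^t|$ whenever $|\xi_i^t|\le1$. The gap $z_i^t=p_i^t-r_i^t$ satisfies

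$$z_i^{t+1}=\alpha z_i^t+(p_i^{t+1}-p_i^t). \tag{B.1}$$

Define the residual $H(\mathbf p)=\max_i\mathrm{dist}(m_i(\mathbf p),\mathcal B_i)$, and write $H^t=H(\mathbf p^t)$.

Let $0<w\le w_0$, where $w_0\le1$ is a small constant fixed in Lemmas 2 and 5. Call period $t$ *rough* for firm $i$ if $\eta_i^t>(1+w)\eta_i^{t+2J+1}$. The path is **$w$-settled after $t_0$** if, for every $i$:

- $\eta_i^t$, $|z_i^t|$, and $|\xi_i^t|$ are at most $w$ for all $t\ge t_0$;
- the sum of $\eta_i^t$ over the rough periods $t\ge t_0$ is at most $w$.

For a loss-averse firm, put $\delta_i=\beta_i^--\beta_i^+$ and

$$\theta_i^t=\frac{m_i(\mathbf p^t)-\beta_i^+}{\delta_i},\qquad \gamma_i^t=\eta_i^t\delta_i(1-d_i(\mathbf p^t)),\qquad \omega_i^t=\frac{\beta_i^t-\beta_i^+}{\delta_i}\in\{0,1\}.$$

Then $\omega_i^t=0$ implies $p_i^t\le r_i^t$, and $\omega_i^t=1$ implies $p_i^t\ge r_i^t$. An update is *unprojected* if $p_i^{t+1}=p_i^t+\eta_i^tD_i^t$.

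## Appendix C Proof of Theorem 1

**Convergence.** Let $\mathbf p^\star$ be a cluster point of the price path, and fix $w\le w_0$. By Lemma 2(a), the path is $w$-settled after some $t_0$. Choose $s\ge t_0$ with $\|\mathbf p^s-\mathbf p^\star\|\le w$. There are arbitrarily large $u$ with $\|\mathbf p^u-\mathbf p^\star\|\le w$, so Lemma 7 gives

$$\|\mathbf p^t-\mathbf p^s\|\le Cw\qquad\text{for all }t\ge s. \tag{C.1}$$

Since $w$ is arbitrary, $\mathbf p^t\to\mathbf p^\star$. Since $|z_i^t|\le w$ eventually, also $\mathbf r^t\to\mathbf p^\star$.

**Equilibrium.** Suppose $p_i^\star<\overline p$ and $m_i(\mathbf p^\star)>\beta_i^-$. For large $t$, $D_i^t$ is bounded below by a positive number and the update is unprojected. This is impossible because $\sum_t\eta_i^t=\infty$. The second condition in Eq. (3) follows in the same way.

**Selection.** If $p_i^\star$ is interior, firm $i$'s updates are eventually unprojected. Suppose $\mathrm{dist}(m_i(\mathbf p^\star),\mathcal B_i)=2h>0$. Lemma 6, with $w$ small and $s$ large, makes $|p_i^u-p_i^s|$ unbounded in $u$, a contradiction. Under Assumption 1, Lemma 1(c) and Eq. (3) exclude boundary SNEs, so $\mathbf p^\star\in\mathcal E$. □

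## Appendix D Proof of Theorem 2

We will choose $\mu\le1$. The constants introduced before that choice do not depend on $\mu$. The step-size condition implies $\sum_t\eta^t=\infty$, so Theorem 1 applies. For large $t$, it also gives

$$\eta^t/\eta^{t+k}\le1+k\mu\eta^t\qquad(k\ge1). \tag{D.1}$$

By Eq. (B.1),

$$\frac{|z_i^{t+1}|}{\eta^{t+1}}\le(1+\eta^t)\Big(\alpha\frac{|z_i^t|}{\eta^t}+M_D\Big),$$

so $\limsup_t|z_i^t|/\eta^t\le M_D/(1-\alpha)$. Hence there is a constant $C_0$ such that, for all large $s$, the path is $C_0\eta^s$-settled after $s$, with no rough periods.

Since $\mathbf p^t\to\mathbf p^\star\in\mathcal E$, for large $t$ we have $H^t=\max_i|m_i(\mathbf p^t)-m_i(\mathbf p^\star)|$. By Lemma 1, this is within constant factors of $\|\mathbf p^t-\mathbf p^\star\|$. Letting the right endpoint tend to infinity in Lemma 7, we obtain a constant $C_1$ such that, for large $s$,

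$$H^t\le C_1(H^{t'}+\eta^s)\qquad(s\le t'\le t). \tag{D.2}$$

Fix an integer $k\ge1$ with $C_1^22^{-k}\le1/4$. With $K_2$ and $C_H$ from Lemma 8, set

$$h_0=\max\{2^{-k}C_1(H^s+\eta^s),\ K_2C_0\eta^s\}.$$

By Eq. (D.2), $H^t\le2^kh_0$ for all $t\ge s$. Apply Lemma 8 with $h=h_0,2h_0,\dots,2^{k-1}h_0$. It shows that the step-sizes of the periods $t\ge s$ with $H^t>h_0$ sum to at most $kC_H$.

Let $s^+$ be the first period with $\sum_{t=s}^{s^+-1}\eta^t>kC_H$. Some $t'\in[s,s^+)$ then has $H^{t'}\le h_0$. By Eq. (D.2), there is a constant $C_2$ with

$$H^{s^+}\le C_1(h_0+\eta^s)\le\tfrac14H^s+C_2\eta^s .$$

Now take $\mu=(\log2)/(kC_H+1)$. Multiplying the one-step bounds in Eq. (D.1) gives $\eta^s/\eta^{s^+}\le e^{\mu(kC_H+1)}=2$. Therefore

$$\frac{H^{s^+}}{\eta^{s^+}}\le\frac12\cdot\frac{H^s}{\eta^s}+2C_2 .$$

Along the sequence $s,s^+,(s^+)^+,\dots$, the ratio $H/\eta$ is eventually at most $4C_2+1$. For $s\le t\le s^+$, Eq. (D.2) gives $H^t/\eta^t\le2C_1(H^s/\eta^s+1)$. Thus $\|\mathbf p^t-\mathbf p^\star\|\le C\eta^t$ for all large $t$. The bound on $z_i^t$ gives the same for $\mathbf r^t$. □

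## Appendix E Proof of Theorem 3

**Part (a).** The one-period regret is a Lipschitz function of $(\mathbf p^t,\mathbf r^t)$ and vanishes at $(\mathbf p^\star,\mathbf p^\star)$. Sum the bound of Theorem 2.

**Part (b).** The limit is interior and $\beta_i^+<m_i(\mathbf p^\star)<\beta_i^-$. Near $(\mathbf p^\star,\mathbf p^\star)$, the own-price derivatives of $\Pi_i$ and $\log\Pi_i$ are therefore at least $c$ on the gain side and at most $-c$ on the loss side.

For large $t$ this has two consequences. First, $|p_i^{t+1}-p_i^t|\ge c\eta_i^t$. Second, deviating to the price $r_i^t$ would gain at least $c|z_i^t|$. Eq. (B.1) gives $|z_i^t|+|z_i^{t+1}|\ge c\eta_i^t$, and summing proves the regret bound.

**Part (c).** Let $\epsilon$ bound the three small quantities. By Eq. (B.1), $|z_i^t|\le|z_i^0|+M_D\epsilon/(1-\alpha)$. Also $\eta^t/\eta^{t+2J+1}\le1+(2J+1)\epsilon$. So the path is $w$-settled after $0$ with $w=C\epsilon$.

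Fix $u$ and let $x=\max_{t\le u}\|\mathbf p^t-\mathbf p^\circ\|$. Choose $t_2\le u$, a firm $i$, and $\sigma\in\{\pm1\}$ with $x=\sigma b_i(p_i^{t_2}-p_i^\circ)$. If $\sigma(p_i^{t_2}-p_i^0)\le Kw$, then $x=\mathcal O(\epsilon)$.

Otherwise, take the period $t\le t_2$ given by Lemma 5, and set $\mathbf p'=(p_i^{t_2},\mathbf p_{-i}^t)$. By Lipschitz continuity, $\sigma(m_i(\mathbf p')-\beta_i^\circ)\ge-Cw$. Coordinate $i$ attains $\|\mathbf p'-\mathbf p^\circ\|=x$, so Lemma 1(b) bounds the same quantity above by $-\lambda x$. Again $x=\mathcal O(\epsilon)$.

Thus $\|\mathbf p^\star-\mathbf p^\circ\|=\mathcal O(\epsilon)$. Since $\mathcal E$ is finite, $\mathbf p^\star=\mathbf p^\circ$ for small $\epsilon$. □

## Appendix F Proof of Theorem 4

Let $t_0=\lceil\log(1/\eta)/(1-\alpha)\rceil$, so that $\alpha^{t_0}\le\eta$. By Eq. (B.1),

$$|z_i^t|\le\alpha^t(\overline p-\underline p)+\frac{M_D\eta}{1-\alpha}.$$

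No period is rough. For small $\eta_0$, the path is therefore $w$-settled after $t_0$ with $w=C\eta$.

Since $H$ is bounded, $\mathcal O(\log(1/\eta))$ intervals $(h,2h]$ with $h\ge K_2w$ cover its values above $K_2w$. By Lemma 8, each interval accounts for at most $C_H/\eta$ periods after $t_0$. In every other period after $t_0$, Lemma 1(c) places $\mathbf p^t$ within $\mathcal O(\eta)$ of a point of $\mathcal E$, and $\|\mathbf r^t-\mathbf p^t\|=\mathcal O(\eta)$. Adding the first $t_0$ periods completes the count. □

## Appendix G Proof of Theorem 5

If $\bar\xi=0$, Appendix C applies without change. If $2\bar\xi>w_0$, the claim follows from the boundedness of $\mathcal P$.

Otherwise, take $w=2\bar\xi$. By Lemma 2, the path is eventually $w$-settled and unprojected, and Eq. (C.1) holds for some such period $s$. Suppose $H^s$ exceeds a sufficiently large constant times $w$. Then some firm has $\mathrm{dist}(m_i(\mathbf p^t),\mathcal B_i)\ge K_1w$ for all $t\ge s$, and Lemma 6 makes its price unbounded. Hence $H^s=\mathcal O(w)$. Lemma 1(c), Eq. (C.1), and $|z_i^t|\le w$ finish the proof. □

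## Appendix H Supporting Lemmas

### H.1 Break-even sensitivities

**Lemma 1.** *Let $\lambda=1/(\overline p^2\max_jb_j)$.*

*(a) Each $m_i$ is Lipschitz on $\mathcal P^n$ and non-decreasing in $p_j$ for $j\ne i$.*

*(b) If $\|\mathbf p'-\mathbf p\|=\sigma b_i(p_i'-p_i)$ with $\sigma\in\{\pm1\}$, then $\sigma(m_i(\mathbf p')-m_i(\mathbf p))\le-\lambda\|\mathbf p'-\mathbf p\|$.*

*(c) Under Assumption 1, $m_i>\beta_i^-$ on the face $p_i=\underline p$, and $m_i<\beta_i^+$ on the face $p_i=\overline p$. Moreover, $\mathrm{dist}(\mathbf p,\mathcal E)\le H(\mathbf p)/\lambda$.*

*Proof of Lemma 1.* Part (a) holds because $d_i(\mathbf p)$ is smooth, bounded away from one, and increasing in rivals' prices.

For (b), we may take $\sigma=1$ by exchanging $\mathbf p$ and $\mathbf p'$. From $\mathbf p$ to $\mathbf p'$, the utility $a_i-b_ip_i$ falls by at least as much as that of any alternative, including the outside option. So $d_i(\mathbf p')\le d_i(\mathbf p)$, and

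$$m_i(\mathbf p)-m_i(\mathbf p')\ge\frac{1/p_i-1/p_i'}{1-d_i(\mathbf p)}\ge\frac{p_i'-p_i}{\overline p^2}.$$

For (c), the first two claims follow from $1<p_im_i(\mathbf p)<1+e^{a_i-b_ip_i}$. For the last, choose $\mathbf p'\in\mathcal E$ such that each $m_i(\mathbf p')$ is a point of $\mathcal B_i$ nearest to $m_i(\mathbf p)$, and apply (b). □

### H.2 Settled paths

**Lemma 2.** *(a) If $\eta_i^t\to0$ and $\limsup_t|\xi_i^t|<w$ for all $i$, then the path is $w$-settled after some period.*

*(b) Suppose the path is $w$-settled after $t_0$, and let $t\ge t_0$. Then*

$$D_i^t=(1-d_i(\mathbf p^t))\,(m_i(\mathbf p^t)-\beta_i^t)+\mathcal O(w). \tag{H.1}$$

*Under Assumption 1, the update at $t$ is unprojected.*

*(c) In the setting of (b), let firm $i$ be loss-averse and let $t$ not be rough for it. There is a constant $C_F$ such that each of its unprojected updates at $\tau\in[t,t+2J+1]$ satisfies*

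$$\big|p_i^{\tau+1}-p_i^\tau-\gamma_i^t(\theta_i^t-\omega_i^\tau)\big|\le C_Fw\,\gamma_i^t. \tag{H.2}$$

*Proof of Lemma 2.* (a) Price increments tend to zero, so Eq. (B.1) gives $z_i^t\to0$. A rough period satisfies $\eta_i^t\le(2/w)(\eta_i^t-\eta_i^{t+2J+1})$. By telescoping, the step-sizes of the rough periods after $t_0$ sum to at most $2(2J+1)\eta_i^{t_0}/w$. This is below $w$ for large $t_0$.

(b) Eq. (H.1) follows from $1/p_i=(1-d_i(\mathbf p))m_i(\mathbf p)$ and the Lipschitz continuity of $d_i$ in $\mathbf r$. The projection can act only when $p_i^t$ is within $M_Dw$ of an endpoint. For small $w_0$, Lemma 1(c), compactness, and Eq. (H.1) show that $D_i^t$ then points away from that endpoint.

(c) We have $\|\mathbf p^\tau-\mathbf p^t\|=\mathcal O(w)$ and $\eta_i^\tau=\eta_i^t(1+\mathcal O(w))$. Apply Eq. (H.1) at $\tau$, and use $m_i(\mathbf p^t)-\beta_i^\tau=\delta_i(\theta_i^t-\omega_i^\tau)$ and $\gamma_i^t\ge c\eta_i^t$. □

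### H.3 An inequality for fractional parts

In this subsection and the next, $\{x\}=x-\lfloor x\rfloor$.

**Lemma 3.** *For $0<\rho<1/2$,*

$$(1-\alpha)\sum_{j=1}^J\alpha^{j-1}\{(j+1)\rho\}\ge(1+\zeta)\rho .$$

*Proof of Lemma 3.* Put $S_\ell(\rho)=\sum_{l=1}^\ell(\{l\rho\}-\rho)$. We first show, by induction on $\ell$, that $S_\ell\ge0$ on $[0,1/2)$. The case $\ell=0$ is trivial.

For $\ell\ge1$, let $k/q$, in lowest terms, be the largest fraction not exceeding $\rho$ with $1\le q\le\ell$. Then $\lfloor l\rho\rfloor=\lfloor lk/q\rfloor$ for all $l\le\ell$. Hence

$$S_\ell(\rho)-S_\ell(k/q)=\sum_{l=1}^\ell(l-1)(\rho-k/q)\ge0 .$$

Any $q$ consecutive values of $\{lk/q\}$ sum to $(q-1)/2$, so

$$S_\ell(k/q)=S_{\ell-q}(k/q)+\frac{q-1}2-k.$$

This is nonnegative by the induction hypothesis and because $2k<q$.

Next, $S_1(\rho)=0$ and $S_2(\rho)=\rho$. Summation by parts gives

$$\sum_{j=1}^J\alpha^{j-1}\big(\{(j+1)\rho\}-\rho\big)=(1-\alpha)\sum_{j=1}^{J-1}\alpha^{j-1}S_{j+1}(\rho)+\alpha^{J-1}S_{J+1}(\rho)\ge(1-\alpha)\rho .$$

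The expression in the lemma is therefore at least $\big(1-\alpha^J+(1-\alpha)^2\big)\rho\ge(1+\zeta)\rho$. □

### H.4 Decrease of a running maximum

**Lemma 4.** *Let real sequences satisfy $r^{\tau+1}=\alpha r^\tau+(1-\alpha)p^\tau$. Let $\omega^\tau\in\{0,1\}$, with $p^\tau\le r^\tau$ whenever $\omega^\tau=0$. Define*

$$M^t=\max(r^t,p^t,p^{t+1},\dots,p^{t+J}).$$

*Let $\gamma,\nu>0$ and $A\nu\le\theta\le1/2-A\nu$, and consider the condition*

$$|p^{\tau+1}-p^\tau-\gamma(\theta-\omega^\tau)|\le\nu\gamma. \tag{H.3}$$

*(a) If Eq. (H.3) holds for $t\le\tau\le t+J$, then $p^{t+J+1}\le M^t-\nu\gamma$.*

*(b) If it holds for $t\le\tau\le t+2J+1$, then $M^{t+J+2}\le M^t-(1-\alpha)\nu\gamma$.*

*Proof of Lemma 4.* (a) Put $u=t+J$ and $\rho=\theta+2\nu\in(0,1/2)$. Suppose $p^{u+1}>M^t-\nu\gamma$. For $0\le j\le J$, define

$$x_j=\frac{p^{u+1}-p^{u-j}}\gamma>-\nu,\qquad y_j=(j+1)\rho-\sum_{\tau=u-j}^u\omega^\tau .$$

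Summing Eq. (H.3) gives

$$x_j+(j+1)\nu\le y_j\le x_j+3(j+1)\nu .$$

In particular, $y_j>0$. Since $y_j$ differs from $(j+1)\rho$ by an integer, $y_j\ge\{(j+1)\rho\}$. Hence $x_j\ge\{(j+1)\rho\}-3(J+1)\nu$.

The inequality $y_0>0$ forces $\omega^u=0$, so $y_0=\rho$ and $p^u\le r^u$. Expanding $r^u$ over the last $J$ periods and applying Lemma 3,

$$\rho>x_0\ge\frac{p^{u+1}-r^u}\gamma=\alpha^J\,\frac{p^{u+1}-r^t}\gamma+(1-\alpha)\sum_{j=1}^J\alpha^{j-1}x_j\ge(1+\zeta)\rho-3(J+1)\nu .$$

This is impossible, because $\zeta\rho\ge\zeta A\nu=3(J+1)\nu$.

(b) We always have $M^{s+1}\le\max(M^s,p^{s+J+1})$. Apply (a) at $s=t,\dots,t+J+1$. It follows that $M^s\le M^t$ for these $s$, and that $p^{t+J+1},\dots,p^{t+2J+2}$ are all at most $M^t-\nu\gamma$. Finally,

$$r^{t+J+2}\le\alpha M^t+(1-\alpha)(M^t-\nu\gamma).\qquad\square$$

The reflection $(p,r,\theta,\omega)\mapsto(-p,-r,1-\theta,1-\omega)$ preserves the reference update, Eq. (H.2), and the relation between $\omega$ and the sign of $p-r$. We use it to exchange upward and downward movements.

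**In Lemmas 5–8, the path is $w$-settled after $t_0$, and all periods are at least $t_0$.**

### H.5 Direction of price movements

**Lemma 5.** *There is a constant $K$ with the following property. If $t_1<t_2$, $\sigma\in\{\pm1\}$, and $\sigma(p_i^{t_2}-p_i^{t_1})>Kw$, then some $t\in[t_1,t_2]$ satisfies*

$$|p_i^t-p_i^{t_2}|\le2Kw\qquad\text{and}\qquad\sigma\big(m_i(\mathbf p^t)-\beta_i^\circ\big)>-Kw .$$

*Proof of Lemma 5.* By reflection, take $\sigma=1$. We drop the index $i$ and let $K\ge1+(J+3)M_D$.

Let $s$ be the last period in $[t_1,t_2]$ with $p^s<p^{t_2}-Kw$. Let $u+1$ be the first period after $s$ with $p^{u+1}\ge p^{t_2}$. All prices on $[s,u]$ are within $2Kw$ of $p^{t_2}$, and

$$p^u-p^s>(K-M_D)w. \tag{H.4}$$

The prices $p^{s+1},\dots,p^u$ lie strictly between $p^{t_1}$ and $p^{t_2}$. So the updates at $s,\dots,u-1$ are unprojected.

Suppose that $m(\mathbf p^t)\le\beta^\circ-Kw$ throughout $[s,u]$. For a loss-neutral firm and large $K$, Eq. (H.1) gives $D^t<0$, contradicting Eq. (H.4).

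For a loss-averse firm, set $\nu=C_Fw$ and take $K\ge\delta AC_F$. Then $\theta^t\le1/2-A\nu$ on $[s,u]$. For small $w_0$, Eq. (H.1) gives

$$D^t\le-c\qquad\text{whenever }t\in[s,u]\text{ and }\omega^t=1. \tag{H.5}$$

Define the record levels

$$R^s=\max(p^s,r^s)+(J+1)M_Dw,\qquad R^t=\max(R^s,p^s,\dots,p^t).$$

Then $R^t$ also bounds $r^s,\dots,r^{t+1}$. Suppose a new record $p^{t+1}>R^t$ occurs with $s\le t<u$. The choice of $R^s$ forces $t-J>s$.

We claim that $t-J$ is rough. If it is not, Eq. (H.2) holds on $[t-J,t]$ with the coefficients of period $t-J$, and there are two cases.

**Case 1: $\theta^{t-J}\ge A\nu$.** Lemma 4(a) gives $p^{t+1}\le M^{t-J}\le R^t$, a contradiction.

**Case 2: $\theta^{t-J}<A\nu$.** By Eq. (H.2),

$$p^{t+1}-p^t\le(A+1)\nu\gamma^{t-J}\le Cw\eta^t .$$

The price rises at $t$, so $\omega^t=0$ by Eq. (H.5), and hence $p^t\le r^{t+1}$. The reference price does not increase in periods with $\omega=0$. If $\omega=0$ throughout $[s,t]$, then $p^{t+1}\le r^s+M_Dw\le R^s$, a contradiction.

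Otherwise, let $\tau<t$ be the last period in $[s,t]$ with $\omega^\tau=1$. By Eq. (H.5), $p^{\tau+1}\le R^t-c\eta^\tau$. Therefore

$$p^t\le r^{t+1}\le r^{\tau+2}\le R^t-(1-\alpha)c\eta^\tau .$$

Since $\eta^t\le\eta^\tau$, this gives $p^{t+1}\le R^t$ once $Cw_0\le(1-\alpha)c$. This is again a contradiction, and the claim follows. None of the requirements on $w_0$ involves $K$.

Each new record thus raises $R^t$ by at most $M_D\eta^{t-J}$, with $t-J$ rough. Consequently,

$$p^u\le R^s+M_Dw\le p^s+\big(1+(J+2)M_D\big)w,$$

which contradicts Eq. (H.4). □

### H.6 Speed of price movements

**Lemma 6.** *There is a constant $K_1$ with the following property. Suppose firm $i$'s updates after $t_0$ are unprojected, $h\ge K_1w$, and $\mathrm{dist}(m_i(\mathbf p^t),\mathcal B_i)\ge h$ for all $t\in[s,u]$. Then*

$$|p_i^u-p_i^s|\ge ch\sum_{t=s}^{u-1}\eta_i^t-Cw .$$

*Proof of Lemma 6.* Drop the index $i$. The value $m(\mathbf p^t)$ changes by $\mathcal O(w)$ per period. For large $K_1$, it therefore stays in one component of $\mathbb R\setminus\mathcal B$ on $[s,u]$. If that component is unbounded, Eq. (H.1) shows that $D^t$ has constant sign and $|D^t|\ge ch$, which proves the claim.

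Otherwise the firm is loss-averse. By reflection, we may assume $h/\delta\le\theta^t\le1/2-h/\delta$. Put $\nu=h/(A\delta)$, which is at least $C_Fw$ for large $K_1$. For every non-rough $t\in[s,u)$, Eq. (H.2) and Lemma 4(b) give

$$M^{t+J+2}-M^t\le-(1-\alpha)\nu\gamma^t\le-ch\eta^t .$$

For rough $t$, the same difference is at most $(J+2)M_D\eta^t$. The rough step-sizes sum to at most $w$, and $h\le\delta$. Summing over $t\in[s,u)$ therefore gives

$$\sum_{k=0}^{J+1}\big(M^{u+k}-M^{s+k}\big)\le-ch\sum_{t=s}^{u-1}\eta^t+Cw .$$

The left side equals $(J+2)(p^u-p^s)+\mathcal O(w)$. □

### H.7 The path cannot leave and return

**Lemma 7.** *For $s\le t\le u$,*

$$\|\mathbf p^t-\mathbf p^s\|\le C\big(\|\mathbf p^u-\mathbf p^s\|+w\big).$$

*Proof of Lemma 7.* Let $\mathbf L$ and $\mathbf U$ be the coordinatewise minimum and maximum of the prices on $[s,u]$. Let $i$ attain $\|\mathbf U-\mathbf L\|$, and put $g=|p_i^u-p_i^s|$. It suffices to prove $\|\mathbf U-\mathbf L\|\le C(g+w)$. We may therefore assume $U_i-L_i>g+2Kw$.

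There are $t_1<t_2$ in $[s,u]$ with

$$p_i^{t_2}-p_i^{t_1}>Kw,\qquad p_i^{t_2}\ge U_i-g-Kw .$$

Indeed, if $p_i^s<U_i-Kw$, take $t_1=s$ and let $t_2$ attain $U_i$. Otherwise, let $t_1$ attain $L_i$ and take $t_2=u$.

Lemma 5 gives $\tau\in[s,u]$ with $p_i^\tau\ge U_i-g-3Kw$ and $m_i(\mathbf p^\tau)>\beta_i^\circ-Kw$. By Lemma 1(a),

$$m_i(\mathbf U)\ge m_i(U_i,\mathbf p_{-i}^\tau)\ge\beta_i^\circ-C(g+w).$$

The same argument for a downward movement gives $m_i(\mathbf L)\le\beta_i^\circ+C(g+w)$. Lemma 1(b) now yields

$$\lambda\|\mathbf U-\mathbf L\|\le m_i(\mathbf L)-m_i(\mathbf U)\le2C(g+w).\qquad\square$$

### H.8 Time spent at each residual level

**Lemma 8.** *Let Assumption 1 hold, and let all firms use the same step-sizes. There are constants $K_2$ and $C_H$ such that, for every $h\ge K_2w$,*

$$\sum_{t\ge t_0:\ h<H^t\le2h}\eta^t\le C_H .$$

*Proof of Lemma 8.* Let $\mathcal T$ be the set of periods in the sum, and assume it is nonempty. Let $t_1=\min\mathcal T$. Given $t_k$, let $t_{k+1}$ be the first later element of $\mathcal T$ with $\sum_{t=t_k}^{t_{k+1}-1}\eta^t\ge1$, if one exists. These periods cut $\mathcal T$ into blocks, each with total step-size at most $2$. It remains to bound the number of blocks.

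Fix $k<l$, and let firm $i$ attain $H^{t_k}$. We show that $\|\mathbf p^{t_l}-\mathbf p^{t_k}\|\ge ch$ when $K_2$ is large.

- Suppose $\mathrm{dist}(m_i(\mathbf p^t),\mathcal B_i)<h/2$ at some $t\in[t_k,t_l]$. Lipschitz continuity gives $\|\mathbf p^t-\mathbf p^{t_k}\|\ge ch$. Lemma 7 then gives the claim, with a smaller $c$.
- Otherwise, Lemma 6 applies with $h/2$, since the updates are unprojected by Lemma 2(b). It gives the claim because the step-sizes on $[t_k,t_l)$ sum to at least one.

By Lemma 1(b), the vectors $\mathbf m(\mathbf p^{t_k})$ are pairwise $ch$-separated in the maximum norm. They lie in at most $3^n$ cubes of side $4h$, centered at the points of $\prod_i\mathcal B_i$. Their number is therefore at most $3^n(1+4/c)^n$, which does not depend on $h$. □

## Appendix I Summary of Constants

| Notation | Definition or role | Location |
|---|---|---|
| $\zeta,\ J,\ A$ | $\zeta=(1-\alpha)^2/2$, $\ \alpha^J\le\zeta$, $\ A=3(J+1)/\zeta$ | Appendix B |
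| $M_D$ | Bound on the derivatives | Appendix B |
| $\lambda$ | $1/(\overline p^2\max_jb_j)$ | Lemma 1 |
| $C_F$ | Error from freezing the coefficients | Eq. (H.2) |
| $w_0$ | Largest admissible $w$, chosen after $C_F$ | Lemmas 2 and 5 |
| $K,\ K_1,\ K_2$ | Thresholds in units of $w$, chosen in this order | Lemmas 5, 6, and 8 |
| $C_H$ | Total step-size at one residual level | Lemma 8 |
| $\mu$ | $(\log2)/(kC_H+1)$ | Appendix D |
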